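\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defn}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Uncertainty Sampling for the Gaussian Kernel:\\ Stability and Convergence under Lengthscale Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gaussian process emulators are often built by alternately estimating the lengthscale and evaluating the response function where the posterior variance is largest.
We analyse this procedure for the isotropic Gaussian kernel and exact observations of a fixed function on any compact subset of $\R^d$ with non-empty interior.
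The lengthscales may come from any rule that keeps them between a positive constant and $n^{o(1)}$, where $n$ is the number of observations.
We prove that the Lebesgue constant is $\exp(o(n^{1/d}))$; the general bound for greedy interpolation is $2^n$.
Consequently there is no Runge phenomenon: for every real-analytic response function the posterior mean converges at the geometric rate of best polynomial approximation.
If the lengthscale is estimated by maximum likelihood with unit prior variance, the procedure is minimax optimal, up to a factor $\exp(o(n^{1/d}))$, in every Gaussian Hilbert space whose lengthscale lies in the search range.
For a fixed lengthscale and stopping tolerance $\eps$ we bound the Lebesgue constant by $(n/\eps)^{o(1)}$, uniformly over all lengthscales and all compact subsets of $\R^d$.
With a prescribed small lengthscale and tolerance, this yields nearly minimax rates for all H\"older classes at once.
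\end{abstract}

\section{Introduction}

Gaussian processes (GPs) are a standard model for deterministic functions that are expensive to evaluate.
Their posterior variance suggests where to evaluate next, and the simplest way to use it is \emph{uncertainty sampling}, which picks a point of maximal variance.
The same rule is called the $P$-greedy algorithm in approximation theory and the pivoted Cholesky factorisation in linear algebra.
In applications it is frequently combined with the Gaussian kernel
\begin{equation}\label{eq:kernel}
K_\ell(x,y)=\exp\bigg(-\frac{|x-y|^2}{2\ell^2}\bigg),\qquad x,y\in\R^d,
\end{equation}
whose lengthscale $\ell>0$ is re-estimated after each observation.

It is not clear that this procedure should work.
The reproducing kernel Hilbert space (RKHS) $\Hs_\ell$ of $K_\ell$ contains only certain entire functions, so the usual error bounds do not apply even to $1/(1+25x^2)$.
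Outside the RKHS, Gaussian interpolants on equispaced points can diverge exponentially~\cite{PlatteDriscoll}; see~\cite{KarvonenOates} for other objections to the kernel.
Moreover, each point is chosen with a different kernel, and the kernels depend on the data.

Pramanick and Karvonen~\cite{PK} recently bounded lengthscale estimators for~\eqref{eq:kernel} from below when $d=1$ and the response function is fixed.
Their bounds hold for arbitrary points, hence also for points that the estimates themselves have generated.
This suggests analysing the whole procedure without ever locating its points.
We do so here, in every dimension.

\subsection{Related work}

The $P$-greedy algorithm with a fixed kernel was studied in~\cite{DSW}.
Using the abstract greedy theory of~\cite{DPW}, Santin and Haasdonk~\cite{SantinHaasdonk} obtained the rate $\exp(-cn^{1/d})$ for the Gaussian kernel and response functions in its RKHS.
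That theory loses a constant factor in the exponent relative to the best points.

Convergence outside the RKHS is governed by the Lebesgue constant.
Good bounds are available for finitely smooth kernels and quasi-uniform points~\cite{DeMarchiSchaback}, and Gaussian interpolation is well understood on infinite lattices~\cite{HMNW}.
For greedy points the general bound is $2^n-1$~\cite{Barrault}.
Exponential factors of this kind cannot be avoided for general matrices~\cite{Higham}, and they enter the analysis of pivoted Cholesky in~\cite{Harbrecht}.
The polynomial analogues of $P$-greedy points are Leja points.
In one variable their Lebesgue constants grow subexponentially under mild conditions~\cite{TaylorTotik}, but the proof uses the factorisation of polynomials; see~\cite{BBCL} for the corresponding questions in several variables.
Yarotsky~\cite{Yarotsky} proved that univariate Gaussian interpolation at arbitrary nodes converges if the function is analytic in a sufficiently large complex region.

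Much of the theory for adaptive designs with estimated hyperparameters concerns optimisation.
Bull~\cite{Bull} showed that standard estimators can destroy convergence for finitely smooth kernels, Berkenkamp et al.~\cite{Berkenkamp} obtain guarantees by shrinking the lengthscale, and Wang~\cite{Wang} studies GP-UCB under sequential maximum likelihood estimation.
We are not aware of a convergence theorem for uncertainty sampling with the Gaussian kernel that covers all analytic functions of several variables, even for fixed $\ell$.

\subsection{Our contributions}

Let $\Omega\subset\R^d$ be compact and $\|\cdot\|_\Omega$ the supremum norm on $\Omega$.
For a finite set $X$, let $P_\ell(X)$ be the maximal posterior standard deviation on $\Omega$ and $\Lambda_\ell(X)$ the Lebesgue constant (see Section~\ref{sec:prelim}).
The quantity $P_\ell^*(n)=\inf_{Z\subset\Omega,\,|Z|=n}P_\ell(Z)$ is the smallest worst-case error over the unit ball of $\Hs_\ell$ that a deterministic method can achieve with $n$ evaluations.
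Write $E_k(f)$ for the error of best uniform approximation of $f$ on $\Omega$ by polynomials of total degree $k$.
Rates are expressed in terms of the degree that $n$ observations can resolve,
\begin{equation}\label{eq:m}
m=m(n)=\min\bigg\{k:\binom{k+d}{d}>n\bigg\}\sim(d!\,n)^{1/d}.
\end{equation}
Our first theorem summarises Theorems~\ref{th:varying}, \ref{th:analytic} and~\ref{th:ML}.

\begin{theorem}\label{th:intro1}
Let $\Omega\subset\R^d$ be compact with non-empty interior.
Let $\delta>0$ and let $L_n\ge\delta$ be non-decreasing with $\log L_n=o(\log n)$.
Run uncertainty sampling from a fixed finite initial design with any lengthscales $\ell_n\in[\delta,L_n]$.
Let $X_n$ be the first $n$ points and $\mu_n$ the posterior mean with lengthscale $\ell_n$.
\begin{enumerate}
\item[(i)] We have $\Lambda_{\ell_n}(X_n)\le e^{o(m)}$ and $P_{\ell_n}(X_n)\le e^{o(m)}P^*_{\ell_n}(n)$.
\item[(ii)] For every $f\in C(\Omega)$,
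\[
\limsup_{n\to\infty}\|f-\mu_n\|_\Omega^{1/m}=\limsup_{k\to\infty}E_k(f)^{1/k}.
\]
This number is less than one whenever $f$ is real-analytic in a neighbourhood of $\Omega$.
\item[(iii)] Suppose that $\ell_n$ is the maximum likelihood estimator over $[\delta,L_n]$ under unit prior variance.
If $\ell\in[\delta,L_n]$ for all large $n$, then
\[
\sup_{\|f\|_\ell\le1}\|f-\mu_n\|_\Omega\le e^{o(m)}P_\ell^*(n).
\]
\end{enumerate}
\end{theorem}

Results~(i) and~(ii) cover maximum likelihood and cross-validation, with or without an estimated scale parameter.
In~(ii) the region of analyticity may be arbitrarily thin.
The cap $L_n$ may be constant, or it may exceed all the polylogarithmic lower bounds of~\cite{PK}.
To put the factor $e^{o(m)}$ in perspective, we show that $\log P_\ell^*(n)=-\frac12m\log m+O(m)$ and $P_\ell^*(n)/P_{\ell'}^*(n)=(\ell'/\ell)^me^{o(m)}$ for fixed $\ell$ and $\ell'$.
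The loss in~(iii) is thus smaller than the gap between the minimal errors of any two distinct Gaussian RKHSs.

When the lengthscale is not updated, nothing need be assumed about the domain.
Define
\[
\Psi(T)=T^{d/(d+1)}(\log T)^2 .
\]
The next theorem summarises Theorem~\ref{th:fixed} and Corollary~\ref{cor:holder}.

\begin{theorem}\label{th:intro2}
Let $\Omega\subset\R^d$ be any non-empty compact set, $\ell>0$ and $0<\eps<1$.
Run uncertainty sampling with lengthscale $\ell$ from a single point, and stop at the first $n$ with $P_\ell(X_n)\le\eps$.
\begin{enumerate}
\item[(i)] There is a constant $T_d$, depending only on $d$, such that
\[
\Lambda_\ell(X_n)\le e^{2\Psi(T)}\quad\text{for}\quad T=\max\{T_d,\log n,\log(1/\eps)\}.
\]
\item[(ii)] Fix $\Omega$, set $\log(1/\eps)=(\log(1/\ell))^{1+1/(2d)}$ and let $\ell\to0$.
For every $s>0$, the posterior mean has uniform error at most $n^{-s/d+o(1)}$ over the unit ball of the H\"older space $C^s(\R^d)$.
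\end{enumerate}
\end{theorem}

In~(ii) the method does not depend on $s$, and $n^{-s/d}$ is the minimax rate on a cube.

The proofs rest on one observation.
Greedy selection produces a triangular matrix with unit diagonal and bounded entries.
Such a matrix can have extremely small singular values, but only a small fraction of its singular values can be small.
For the Gaussian kernel, multiplying one unstable direction by slowly varying functions produces a large space of unstable directions, so there can be none.
Combining multipliers with a dimension count is familiar from the density theory of sampling and Fekete points~\cite{Landau,MarzoOrtega}.
To find enough multipliers on a point set of unknown geometry, we use the Ohsawa--Takegoshi extension theorem.

\section{Setting and preliminaries}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm and $|\cdot|_\infty$ for the maximum norm.
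For a finite set or a multi-index, $|\cdot|$ is the cardinality or the degree.
A vector $c\in\R^X$ indexed by a finite set $X\subset\R^d$ is identified with the measure $\sum_{x\in X}c_x\delta_x$.
For a finite signed measure $\nu$ we write $\nu(g)=\int g\,d\nu$, and $\|\nu\|_\TV$ is its total variation.

\subsection{Gaussian processes}

Conditioning a zero-mean GP with covariance $K_\ell$ on the values of $f$ at a finite set $X$ gives the mean and variance
\[
\mu_{\ell,f}(x\mid X)=w(x)^\intercal f(X),\qquad V_\ell(x\mid X)=1-w(x)^\intercal K_\ell(X,x),
\]
where $w(x)=K_\ell(X)^{-1}K_\ell(X,x)$ and $K_\ell(X)$ is the Gram matrix.
We set $V_\ell(x\mid\emptyset)=1$ and
\[
P_\ell(X)=\max_{x\in\Omega}V_\ell(x\mid X)^{1/2},\qquad\Lambda_\ell(X)=\max_{x\in\Omega}\|w(x)\|_\TV .
\]

\begin{defn}[Uncertainty sampling]
Let $X_{n_0}=\{x_1,\dots,x_{n_0}\}\subset\Omega$ consist of $n_0\ge1$ distinct points.
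For $n\ge n_0$, choose a lengthscale $\ell_n$, pick any
\[
x_{n+1}\in\argmax_{x\in\Omega}V_{\ell_n}(x\mid X_n),
\]
and set $X_{n+1}=X_n\cup\{x_{n+1}\}$.
The approximation at step $n$ is $\mu_n=\mu_{\ell_n,f}(\cdot\mid X_n)$.
\end{defn}

\begin{defn}[Maximum likelihood estimator]
A maximum likelihood (ML) estimator over $[\delta,L_n]$ is any minimiser in this interval of
\[
\mathcal L(\ell\mid X_n)=f(X_n)^\intercal K_\ell(X_n)^{-1}f(X_n)+\log\det K_\ell(X_n).
\]
\end{defn}

\subsection{Reproducing kernel Hilbert spaces}

The facts in this section are standard~\cite{PaulsenRaghupathi,SHS,Wendland}.
The norm of $\Hs_\ell$ is given by $\|g\|_\ell^2=c_d\,\ell^{-d}\int|\hat g(\omega)|^2e^{\ell^2|\omega|^2/2}\,d\omega$.
This formula and the product theorem for kernels give
\begin{align}
\|g\|_{\beta}&\le(\ell/\beta)^{d/2}\|g\|_\ell&&\text{if }\beta\le\ell,\label{eq:nest}\\
\|gh\|_{\beta}&\le\|g\|_\ell\|h\|_{\ell'}&&\text{if }\beta^{-2}=\ell^{-2}+\ell'^{-2}.\label{eq:prod}
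\end{align}
Also $|g(x)|\le\|g\|_\ell$ for $x\in\R^d$.
As a functional on $\Hs_\ell$, a measure $\nu$ has the norm
\begin{equation}\label{eq:dual}
\|\nu\|_{\ell,*}^2=\iint K_\ell\,d\nu\,d\nu=\int|\hat\nu(\omega)|^2\gamma_\ell(\omega)\,d\omega,\qquad\gamma_\ell(\omega)=\Big(\frac{\ell^2}{2\pi}\Big)^{d/2}e^{-\ell^2|\omega|^2/2},
\end{equation}
where $\hat\nu(\omega)=\int e^{\mathrm i\omega\cdot x}d\nu(x)$.

Let $\phi_\ell(x)=e^{-|x|^2/(2\ell^2)}$.
The space $\Hs_\ell$ consists of the functions $\phi_\ell u$, where $u(z)=\sum_\alpha u_\alpha z^\alpha$ is entire with real coefficients and
\begin{equation}\label{eq:fock}
\|\phi_\ell u\|_\ell^2=\sum_\alpha\alpha!\,\ell^{2|\alpha|}|u_\alpha|^2=(\pi\ell^2)^{-d}\int_{\C^d}|u(z)|^2e^{-|z|^2/\ell^2}\,dz<\infty .
\end{equation}
The second equality also holds for complex coefficients.
By Cauchy--Schwarz, $|u(z)|\le\|\phi_\ell u\|_\ell\,e^{|z|^2/(2\ell^2)}$.

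\subsection{Bounds on the error and the variance}

The posterior mean is the interpolant of least norm in $\Hs_\ell$, and its squared norm is the first term of $\mathcal L$.
The variance satisfies
\begin{equation}\label{eq:wce}
V_\ell(x\mid X)^{1/2}=\max\{g(x):\|g\|_\ell\le1,\ g|_X=0\}=\|\delta_x-w(x)\|_{\ell,*},
\end{equation}
and $\delta_x-w(x)$ is orthogonal to all measures on $X$.
Splitting $f=(f-h)+h$ gives
\begin{equation}\label{eq:split}
\|f-\mu_{\ell,f}(\cdot\mid X)\|_\Omega\le(1+\Lambda_\ell(X))\|f-h\|_\Omega+P_\ell(X)\|h\|_\ell\quad\text{for all }h\in\Hs_\ell .
\end{equation}

We use Ohsawa's version of the Ohsawa--Takegoshi theorem, in the special case of extension from a point to $\C^d$.

\begin{theorem}[Ohsawa~\cite{Ohsawa}]\label{th:OT}
There is $C_d$ such that, for every plurisubharmonic $\varphi$ on $\C^d$ with $\varphi(0)>-\infty$, some entire function $v$ satisfies $v(0)=1$ and
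\[
\int_{\C^d}|v(z)|^2e^{-\varphi(z)}(1+|z|^2)^{-d-1}\,dz\le C_d\,e^{-\varphi(0)} .
\]
\end{theorem}

The next lemma trades zeros of high order at one lengthscale for simple zeros at a longer one.
The use of a singular weight for this purpose goes back to Bombieri~\cite{Bombieri} and Skoda~\cite{Skoda}.

\begin{lemma}\label{lem:root}
Let $J\ge1$ be an integer, $R^2=J/(2d)$, and $Z\subset\R^d$ a finite set.
Suppose that $\|g\|_1\le1$ and that all derivatives of $g$ of order less than $J$ vanish on $Z$.
Then, with $C$ depending only on $d$,
\[
|g(y)|\le\big(CJ\,V_R(y\mid Z)\big)^{J/(2d)}\quad\text{for all }y\in\R^d .
\]
\end{lemma}

\begin{proof}
By translation invariance we may take $y=0$, and we may assume $g(0)\ne0$.
Write $g=\phi_1u$ and let $v$ be given by Theorem~\ref{th:OT} for $\varphi=(2d/J)\log|u|$.
Near $z_0\in Z$ the weight $e^{-\varphi}$ is at least a multiple of $|z-z_0|^{-2d}$, which is not locally integrable in $\C^d$.
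Hence $v$ vanishes on $Z$.
We have $e^{-\varphi(z)}\ge e^{-d|z|^2/J}$ and $(1+|z|^2)^{d+1}\le CJ^{d+1}e^{d|z|^2/J}$.
Therefore
\[
(\pi R^2)^{-d}\int_{\C^d}|v(z)|^2e^{-|z|^2/R^2}dz\le CJ\,|g(0)|^{-2d/J}.
\]
Replace the coefficients of $v$ by their real parts.
By~\eqref{eq:fock}, $\phi_Rv$ is then an element of $\Hs_R$ with squared norm at most $CJ|g(0)|^{-2d/J}$ that vanishes on $Z$ and equals one at the origin.
Now~\eqref{eq:wce} gives $1\le CJ|g(0)|^{-2d/J}V_R(0\mid Z)$.
\end{proof}

\section{Main results}

We first prove a general stability theorem and then apply it to fixed and to varying lengthscales.
The following definition isolates what we need from greedy selection.
It tolerates a small error, which will allow us to change the lengthscale.

\begin{defn}[Triangular system]
Let $X=\{x_1,\dots,x_n\}\subset\Omega$ and $0<B\le e^T$.
Functions $g_1,\dots,g_n\in\Hs_\ell$ form a $(B,T)$-\emph{triangular system} for $X$ if, for every $j$,
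\[
\|g_j\|_\ell\le B,\qquad\|g_j\|_\Omega\le T,\qquad|g_j(x_i)-\mathbf 1_{i=j}|\le e^{-\Psi(T)}\quad\text{for all }i\le j .
\]
\end{defn}

In Lemmas~\ref{lem:count} and~\ref{lem:mult} and in the proof of Theorem~\ref{th:general}, we assume that such a system exists and rescale so that $\ell=1$.
Constants depend only on $d$, and $T\ge T_d$ for a sufficiently large $T_d$.
We use the parameters
\[
a=T^{d/(d+1)}(\log T)^{2/3},\qquad J=\lceil4dT/a\rceil,\qquad R^2=J/(2d).
\]
As $T\to\infty$ we have $\log T=o(a)$, $a\log T=o(\Psi)$ and $\Psi=o(T)$, where $\Psi=\Psi(T)$.
Moreover, $2T/a\le R^2\le T$.

\begin{lemma}\label{lem:count}
Let $Y\subset X$ have $N$ points, where $1\le N\le T^{3d}$.
\begin{enumerate}
\item If $W\subset\R^Y$ is a subspace on which $\max_j|c(g_j)|\le e^{-2a}|c|$, then $\dim W\le4dN(\log T)/a$.
\item At least $N/2$ eigenvalues of $K_1(Y)$ exceed $e^{-3T}$.
\end{enumerate}
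Moreover, every ball of radius one contains at most $T^d$ points of $X$.
\end{lemma}

\begin{proof}
The matrix $(g_j(x_i))$ with $x_i,x_j\in Y$ differs entrywise by at most $e^{-\Psi}$ from a triangular matrix $G$ with unit diagonal and entries bounded by $T$.
Thus $\det G=1$ and $\|G\|\le NT\le T^{4d}$.
For $c\in W$,
\[
|G^\intercal c|\le(\sqrt N e^{-2a}+Ne^{-\Psi})|c|\le e^{-a}|c| .
\]
The product of the singular values of $G$ is one, so $1\le e^{-a\dim W}T^{4dN}$.
This is the first claim.

On the span of the eigenvectors of $K_1(Y)$ with eigenvalues at most $e^{-3T}$ we have $|c(g_j)|\le B\|c\|_{1,*}\le e^{-T/2}|c|$.
By the first claim, this span has dimension at most $N/2$.

Finally, suppose that a unit ball, which we may centre at the origin, contains a set $Y\subset X$ of $N=\lceil T^d\rceil$ points.
Let $M=\lfloor T/4\rfloor$.
If $c\in\R^Y$ annihilates $\phi_1x^\alpha$ for all $|\alpha|<M$, which amounts to at most $M^d$ conditions, then~\eqref{eq:fock} gives
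\[
\|c\|_{1,*}^2=\sum_{|\alpha|\ge M}\frac{c(\phi_1x^\alpha)^2}{\alpha!}\le N|c|^2\sum_{k\ge M}\frac1{k!}\le e^{-3T}|c|^2 .
\]
So at most $M^d<N/2$ eigenvalues exceed $e^{-3T}$, which contradicts the second claim.
\end{proof}

The next lemma supplies the slowly varying multipliers.

\begin{lemma}\label{lem:mult}
Let $Y\subset X$ have $N$ points, where $1\le N\le T^{3d}$.
There is a subspace $\mathcal Q\subset\Hs_R$ of dimension at least $N/(2J^d)$ such that $\|q\|_R\le e^a|q(Y)|$ for all $q\in\mathcal Q$.
\end{lemma}

\begin{proof}
Let the columns of $U\in\R^{N\times r}$ be orthonormal eigenvectors for the eigenvalues of $K_R(Y)$ that exceed $e^{-2a}$.
The trace is $N$, so $r\ge1$.
Let $\mathcal Q$ consist of the functions $q=\sum_{y\in Y}b_yK_R(\cdot,y)$ with $b$ in the range of $U$.
Then
\[
|q(Y)|^2=b^\intercal K_R(Y)^2b\ge e^{-2a}b^\intercal K_R(Y)b=e^{-2a}\|q\|_R^2 .
\]
It remains to bound $r=\dim\mathcal Q$ from below.

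Choose $r$ rows of $U$, indexed by $Z\subset Y$, whose determinant has maximal modulus.
By Cramer's rule, every other row is a combination of these with coefficients in $[-1,1]$.
For $y\in Y\setminus Z$ this gives a vector $c=\delta_y-\sum_{z\in Z}t_z\delta_z$ with $U^\intercal c=0$ and $|c|^2\le N$.
Hence $V_R(y\mid Z)\le\|c\|_{R,*}^2\le Ne^{-2a}$.

The functions in $\Hs_1$ that vanish to order $J$ on $Z$ form a subspace of codimension at most $J^dr$.
By Lemma~\ref{lem:root}, each such function of norm one satisfies
\[
\max_{y\in Y}|g(y)|\le(CJNe^{-2a})^{J/(2d)}\le e^{-aJ/(2d)}\le e^{-2T}.
\]
The eigenvalues of $K_1(Y)$ are the squared singular values of the map $g\mapsto g(Y)$ on $\Hs_1$.
So at most $J^dr$ of them exceed $Ne^{-4T}\le e^{-3T}$, and Lemma~\ref{lem:count} gives $J^dr\ge N/2$.
\end{proof}

\begin{theorem}\label{th:general}
Suppose that a set $X\subset\Omega$ of $n$ points has a $(B,T)$-triangular system in $\Hs_\ell$, where $T\ge\max\{T_d,\log n\}$.
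\begin{enumerate}
\item For every $c\in\R^X$ and every finite signed measure $\rho$ on $\Omega$,
\begin{equation}\label{eq:main}
|c|_\infty\le e^{\Psi(T)}\max\big\{\|\rho\|_\TV,\;B\|c-\rho\|_{\ell,*}\big\}.
\end{equation}
\item For every $y\in\R^X$ there is $g\in\Hs_\ell$ such that
\[
g(X)=y,\qquad\|g\|_\Omega\le ne^{\Psi(T)}|y|_\infty,\qquad\|g\|_\ell\le nBe^{\Psi(T)}|y|_\infty .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that~\eqref{eq:main} fails.
After normalisation, $|c|_\infty=|c_{x_*}|=1$ for some $x_*\in X$, while $\nu=c-\rho$ satisfies
\[
\|\rho\|_\TV\le e^{-\Psi},\qquad B\|\nu\|_{1,*}\le e^{-\Psi},\qquad\|\nu\|_\TV\le2e^T .
\]
We localise $c$ by setting $\chi=K_R(\cdot,x_*)$ and $c'_x=\chi(x)c_x$.

\emph{Step 1: multiplication keeps the functional small.}
Let $\beta^{-2}=1+2R^{-2}$ and write $\beta^2=1-\theta/2$, so that $0<\theta\le4/R^2\le2a/T$.
Since $e^{-\beta^2|\omega|^2/2}=(e^{-|\omega|^2/2})^{1-\theta}(e^{-|\omega|^2/4})^\theta$, H\"older's inequality in~\eqref{eq:dual} gives
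\[
B\|\nu\|_{\beta,*}\le(B\|\nu\|_{1,*})^{1-\theta}(2^{d/4}B\|\nu\|_\TV)^\theta\le e^{-\Psi/2+6a}.
\]
For $q\in\Hs_R$ we have $\|\chi qg_j\|_\beta\le B\|q\|_R$ by~\eqref{eq:prod}, and $\|\chi qg_j\|_\Omega\le T\|q\|_R$.
Thus, for every $j$,
\begin{equation}\label{eq:small}
|c'(qg_j)|\le|\nu(\chi qg_j)|+|\rho(\chi qg_j)|\le e^{-\Psi/3}\|q\|_R .
\end{equation}

\emph{Step 2: choice of a level.}
Let $k_0=\lceil3d\log_2T\rceil$, so that $4k_0a\le\Psi/3$, and define
\[
Y_k=\{x\in X:|c'_x|\ge e^{-4ka}\},\qquad0\le k\le k_0 .
\]
If $|x-x_*|>T$, then $|c'_x|\le e^{-|x-x_*|/2}$ because $R^2\le T$.
By the last claim of Lemma~\ref{lem:count}, these weights have absolute sum at most $e^{-T/3}<e^{-4k_0a}$, and at most $T^{3d}$ points of $X$ lie within distance $T$ of $x_*$.
Hence $|Y_{k_0}|\le T^{3d}\le2^{k_0}$.
As $x_*\in Y_0$, there is $k<k_0$ with $|Y_{k+1}|\le2|Y_k|$.
With $\tau=e^{-4ka}$ we have
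\begin{equation}\label{eq:tailweights}
\sum_{x\notin Y_{k+1}}|c'_x|\le2T^{3d}\tau e^{-4a}\qquad\text{and}\qquad e^{-\Psi/3}\le\tau e^{-4a}.
\end{equation}

\emph{Step 3: dimension count.}
Let $\mathcal Q$ be the space that Lemma~\ref{lem:mult} provides for $Y_k$.
For $q\in\mathcal Q$ define $b\in\R^{Y_{k+1}}$ by $b_x=q(x)c'_x$.
Then
\[
|b|\ge\tau|q(Y_k)|\ge\tau e^{-a}\|q\|_R,
\]
so the linear map $q\mapsto b$ is injective.
By~\eqref{eq:small} and~\eqref{eq:tailweights},
\[
|b(g_j)|\le(1+2T^{3d+1})\tau e^{-4a}\|q\|_R\le e^{-2a}|b|\quad\text{for every }j .
\]
Lemma~\ref{lem:count}, applied to $Y_{k+1}$, now yields
\[
\frac{|Y_k|}{2J^d}\le\dim\mathcal Q\le\frac{8d\,|Y_k|\log T}{a}.
\]
Since $J\le5dT/a$, it follows that $a^{d+1}\le CT^d\log T$.
But $a^{d+1}\ge T^d(\log T)^{4/3}$, a contradiction for large $T$.
This proves~\eqref{eq:main}.

For the second claim consider the compact convex set $\mathcal C=\{g(X):\|g\|_\Omega\le1,\ \|g\|_\ell\le B\}$.
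Embed $\Hs_\ell$ diagonally in $C(\Omega)\oplus\Hs_\ell$, normed by $\max\{\|\cdot\|_\Omega,\|\cdot\|_\ell/B\}$.
By the Hahn--Banach theorem, for every $c\in\R^X$ there is a measure $\rho$ on $\Omega$ such that
\[
\sup_{y\in\mathcal C}c^\intercal y=\|\rho\|_\TV+B\|c-\rho\|_{\ell,*}\ge e^{-\Psi}|c|_\infty .
\]
Hence $\mathcal C$ contains every $y$ with $\sum_x|y_x|\le e^{-\Psi}$.
\end{proof}

\subsection{Fixed lengthscale and H\"older functions}

Theorem~\ref{th:general} bounds each interpolation weight.
To sum the weights without losing a factor $n$, we show that they decay, using exponential weights as in~\cite{CombesThomas}.

\begin{theorem}\label{th:fixed}
Let $\Omega\subset\R^d$ be non-empty and compact, $\ell>0$ and $0<\eps<1$.
Run uncertainty sampling with $n_0=1$ and constant lengthscale $\ell$.
There is a first $n$ with $P_\ell(X_n)\le\eps$, and for $T=\max\{T_d,\log n,\log(1/\eps)\}$ we have
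\[
\Lambda_\ell(X_n)\le e^{2\Psi(T)}\qquad\text{and}\qquad\min_{i\le n}V_\ell(x_i\mid X_n\setminus\{x_i\})\ge\eps^2e^{-2\Psi(T)} .
\]
\end{theorem}

\begin{proof}
Rescale so that $\ell=1$, and put $X_0=\emptyset$.
Suppose that $P_1(X_{j-1})>\eps$.
Divide the maximiser in~\eqref{eq:wce} for $x=x_j$ and $X=X_{j-1}$ by $P_1(X_{j-1})$.
Because $x_j$ maximises the variance, the resulting function $g_j$ satisfies
\[
g_j|_{X_{j-1}}=0,\qquad g_j(x_j)=1,\qquad\|g_j\|_\Omega\le1,\qquad\|g_j\|_1\le1/\eps .
\]
These functions form a $(1/\eps,T')$-triangular system for every $T'\ge\max\{T_d,\log(1/\eps)\}$.
By Lemma~\ref{lem:count}, each unit ball contains at most $T'^d$ of the points, so the algorithm stops.
The bound on the leave-one-out variances follows from~\eqref{eq:wce} and~\eqref{eq:main} with $\rho=0$.

Fix $x\in\Omega$ and write $w=w(x)$.
For $\eta\in\R^d$ set $w^\eta_i=e^{\eta\cdot(x_i-x)}w_i$ and $\xi_\eta=\delta_x-w^\eta$.
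The measure $\xi_{2\eta}-\xi_0$ is supported on $X_n$ and hence orthogonal to $\xi_0$.
Therefore
\[
V_1(x\mid X_n)=\langle\xi_0,\xi_{2\eta}\rangle_{1,*}=\iint K_1(y,z)e^{\eta\cdot(z-y)}d\xi_\eta(y)\,d\xi_\eta(z)=e^{|\eta|^2/2}\int|\hat\xi_\eta|^2\cos(\omega\cdot\eta)\,\gamma_1\,d\omega .
\]
Let $|\eta|\le1/T$.
Then $\cos(\omega\cdot\eta)\ge1/2$ for $|\omega|\le T$, and $\int_{|\omega|>T}\gamma_1\le2^{d/2}e^{-T^2/4}$.
It follows that
\[
\|\xi_\eta\|_{1,*}^2\le2\eps^2+3\cdot2^{d/2}e^{-T^2/4}\|\xi_\eta\|_\TV^2 .
\]
Since $\|\xi_\eta\|_\TV\le e^T(1+|w^\eta|_\infty)$, inequality~\eqref{eq:main} with $c=w^\eta$ and $\rho=\delta_x$ gives
\[
|w^\eta|_\infty\le e^\Psi\big(2+e^{-2T}(1+|w^\eta|_\infty)\big),
\]
and so $|w^\eta|_\infty\le3e^\Psi$.
Taking $\eta$ parallel to $x_i-x$ yields $|w_i|\le3e^\Psi e^{-|x_i-x|/T}$.
Each unit ball contains at most $T^d$ points, so $\sum_i|w_i|\le CT^{2d}e^\Psi\le e^{2\Psi}$.
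\end{proof}

In the following corollary $D=d$ is always admissible.
A smaller $D$ is available when, for example, $\Omega$ is a submanifold.

\begin{corollary}\label{cor:holder}
Suppose that $D>0$ and that $\Omega$ can be covered by $O(\ell^{-D})$ balls of radius $\ell$ as $\ell\to0$.
In Theorem~\ref{th:fixed} take $\log(1/\eps)=(\log(1/\ell))^{1+1/(2d)}$.
Then, as $\ell\to0$, we have $n\le\ell^{-D-o(1)}$ and, for every $s>0$,
\[
\sup_{\|f\|_{C^s(\R^d)}\le1}\|f-\mu_{\ell,f}(\cdot\mid X_n)\|_\Omega\le\ell^{s-o(1)}\le n^{-s/D+o(1)} .
\]
\end{corollary}

\begin{proof}
Put $T=\log(1/\eps)$.
For small $\ell$ the preceding proof gives $n\le C\ell^{-D}T^d$, so that $\log n\le T$.
Because $\Psi(T)=o(\log(1/\ell))$, we obtain $\Lambda_\ell(X_n)\le\ell^{-o(1)}$.

Multiply $f$ by a fixed smooth cut-off function equal to one on $\Omega$.
Let $h$ be the convolution of the product with $\ell^{-d}\psi(\cdot/\ell)$, where $\int\psi=1$ and $\hat\psi$ is smooth, constant near the origin and supported in the unit ball.
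Then $\|f-h\|_\Omega\le C\ell^s$ and $\|h\|_\ell\le C\ell^{-d/2}$.
The claim follows from~\eqref{eq:split}, since $\eps$ decays faster than every power of $\ell$.
\end{proof}

\subsection{Varying lengthscale}

From now on $\Omega$, $\delta$ and $L_n$ are as in Theorem~\ref{th:intro1}, $n$ is large, and $m=m(n)$ is given by~\eqref{eq:m}.
Constants may depend on $\Omega$, $\delta$ and the initial design, and $o(m)$ terms may also depend on $(L_n)$.
They are uniform over all lengthscales in $[\delta,L_n]$ and all choices of maximisers.

For an entire function $u$ with real coefficients, define
\[
N_\ell(u)^2=\frac1{m!}\sum_\alpha\alpha!\,\ell^{2(|\alpha|-m)}u_\alpha^2,\qquad\text{so that}\qquad\|\phi_\ell u\|_\ell=\ell^m\sqrt{m!}\,N_\ell(u).
\]
Let $u_{\ge k}$ and $u_{\le k}$ collect the Taylor terms of degree at least $k$ and at most $k$.
By Cauchy--Schwarz, $|u_{\ge k}(x)|^2\le\ell^{2m}m!\,N_\ell(u)^2\sum_{i\ge k}(|x|/\ell)^{2i}/i!$.
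For $\ell\ge\delta$ this gives
\begin{equation}\label{eq:tail}
\|u_{\ge k}\|_\Omega\le C^km^{-(k-m)/2}N_\ell(u)\qquad\text{if }k\ge m .
\end{equation}
Because $\Omega$ contains a cube, the coefficients of a polynomial $p$ of degree at most $2m$ have absolute sum at most $C^m\|p\|_\Omega$.
Also $\alpha!/m!\le1/(m-k)!$ when $|\alpha|\le k\le m$.
Hence
\begin{equation}\label{eq:head}
N_\ell(p_{\le k})\le\frac{C^m\|p\|_\Omega}{\sqrt{(m-k)!}}\qquad\text{if }k\le m .
\end{equation}
So only degrees close to $m$ matter, and on those $N_\ell$ depends little on $\ell$.

\begin{lemma}\label{lem:change}
Fix $A\ge1$ and let $\ell,\ell'\in[\delta,L_n]$.
If $\|u\|_\Omega\le1$ and $N_\ell(u)\le A^m$, then for large $n$ there is a polynomial $p$ such that
\[
\|u-p\|_\Omega\le A^{-m}\qquad\text{and}\qquad N_{\ell'}(p)\le e^{o(m)}N_\ell(u)+A^{-m}.
\]
\end{lemma}

\begin{proof}
Let $i=\lceil C_Am/\log m\rceil$ and $p=u-u_{\ge m+i}$.
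For large $m$ we have $i\le m$, $m^i\ge e^{C_Am}$ and $i!\ge e^{C_Am/2}$.
If $C_A$ is large enough, \eqref{eq:tail} gives the first bound.
Then $\|p\|_\Omega\le2$, and~\eqref{eq:head} gives $N_{\ell'}(p_{\le m-i})\le A^{-m}$.
The remaining terms of $p$ have degrees within $i$ of $m$.
Their $N_{\ell'}$-norm is thus at most $(L_n/\delta)^iN_\ell(u)$, and $i\log(L_n/\delta)=o(m)$.
\end{proof}

\begin{theorem}\label{th:varying}
Run uncertainty sampling with any lengthscales $\ell_j\in[\delta,L_j]$.
There are numbers $\varrho=\varrho_n$ with $|\log\varrho|\le Cm$ such that, uniformly in $\ell\in[\delta,L_n]$,
\begin{equation}\label{eq:P}
\frac{e^{-o(m)}}{\varrho\,\ell^m\sqrt{m!}}\le P_\ell^*(n)\le P_\ell(X_n)\le\frac{e^{o(m)}}{\varrho\,\ell^m\sqrt{m!}} .
\end{equation}
Moreover, $\Lambda_\ell(X_n)\le e^{o(m)}$, and for large $n$ all eigenvalues of $K_\ell(X_n)$ are at least $m^{-2m}$.
\end{theorem}

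\begin{proof}
For a finite set $Z$ let $\varrho_\ell(Z)=\inf\{N_\ell(u):u|_Z=0,\ \|u\|_\Omega=1\}$, which increases with $Z$.
Since $C^{-1}\le\phi_\ell\le1$ on $\Omega$, equation~\eqref{eq:wce} gives
\begin{equation}\label{eq:Prho}
C^{-1}\le\ell^m\sqrt{m!}\,P_\ell(Z)\varrho_\ell(Z)\le1 .
\end{equation}
Some non-zero polynomial of degree at most $m$ vanishes on $X_n$.
By~\eqref{eq:head} and~\eqref{eq:tail} we can therefore fix $C_1\ge2$ such that $\varrho_\ell(X_n)\le C_1^m$ and $\|u_{\ge m}\|_\Omega\le C_1^mN_\ell(u)$ for all $\ell\ge\delta$ and all $u$.
Set $A=C_1^4$ and
\[
\varrho=\max\Big\{C_1^{-2m},\ \max_{n_0\le j\le n}\varrho_{\ell_j}(X_j)\Big\}\le C_1^m .
\]

\emph{Step 1: stable interpolation at every lengthscale.}
For $n_0<j\le n+1$, take the maximiser in~\eqref{eq:wce} with lengthscale $\ell_{j-1}$, $x=x_j$ and $X=X_{j-1}$.
Write it as a positive multiple of $\phi_{\ell_{j-1}}u_j$ with $\|u_j\|_\Omega=1$.
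Since $x_j$ maximises the variance, \eqref{eq:Prho} gives
\[
u_j|_{X_{j-1}}=0,\qquad u_j(x_j)\ge C^{-1},\qquad N_{\ell_{j-1}}(u_j)\le C\varrho .
\]
For $j\le n_0$, let $u_j$ be a fixed polynomial with $\|u_j\|_\Omega=1$ that is positive at $x_j$ and vanishes at the other initial points.
By~\eqref{eq:head}, $N_\delta(u_j)\le\varrho$ for large $n$.

Let $\ell\in[\delta,L_n]$.
Lemma~\ref{lem:change} provides polynomials $p_j$ with $\|u_j-p_j\|_\Omega\le A^{-m}$ and $N_\ell(p_j)\le e^{o(m)}\varrho$.
The functions
\[
g_j=\frac{\phi_\ell\,p_j}{\phi_\ell(x_j)u_j(x_j)}
\]
satisfy $\|g_j\|_\Omega\le C$ and $|g_j(x_i)-\mathbf 1_{i=j}|\le CA^{-m}$ for $i\le j$.
Their norms in $\Hs_\ell$ are at most $B=e^{o(m)}\varrho\,\ell^m\sqrt{m!}$.
For $T=m\log m$ we have $B\le e^T$ and $\Psi(T)=o(m)$, so they form a $(B,T)$-triangular system for $X_{n+1}$.
Apply the second part of Theorem~\ref{th:general} and divide by $\phi_\ell$.
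For every $y\in\R^{X_{n+1}}$ we obtain a function $u$ with
\begin{equation}\label{eq:interp}
u(X_{n+1})=y,\qquad\|u\|_\Omega\le e^{o(m)}|y|_\infty,\qquad N_\ell(u)\le e^{o(m)}\varrho\,|y|_\infty .
\end{equation}

\emph{Step 2: the upper bound in~\eqref{eq:P}.}
By~\eqref{eq:m} there is $c\in\R^{X_{n+1}}$ with $\|c\|_\TV=1$ that annihilates all polynomials of degree less than $m$.
Applying~\eqref{eq:interp} to the vector of signs of $c$ gives $1=c(u_{\ge m})\le C_1^me^{o(m)}\varrho$.
Hence $\varrho>C_1^{-2m}$ for large $n$, and for some $j\le n$ we have
\[
\varrho=\varrho_{\ell_j}(X_j)\le\varrho_{\ell_j}(X_n).
\]
Take $u$ with $u|_{X_n}=0$, $\|u\|_\Omega=1$ and $N_\ell(u)\le2\varrho_\ell(X_n)$.
Let $p$ be the polynomial in Lemma~\ref{lem:change} for $\ell'=\ell_j$.
By~\eqref{eq:interp} at lengthscale $\ell_j$, there is $v$ that agrees with $p-u$ on $X_{n+1}$ and satisfies $\|v\|_\Omega\le1/4$ and $N_{\ell_j}(v)\le\varrho/8$.
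Then $p-v$ vanishes on $X_n$ and $\|p-v\|_\Omega\ge1/2$.
Since $A^{-m}\le\varrho/8$,
\[
\frac\varrho2\le N_{\ell_j}(p-v)\le e^{o(m)}\varrho_\ell(X_n)+\frac\varrho4 .
\]
Thus $\varrho_\ell(X_n)\ge e^{-o(m)}\varrho$, and~\eqref{eq:Prho} gives the upper bound.

\emph{Step 3: the remaining claims.}
Apply~\eqref{eq:interp} to the $n+1$ unit vectors.
The resulting functions span a space of dimension $n+1$ on which $N_\ell(u)\le e^{o(m)}\varrho\|u\|_\Omega$.
For any set $Z$ of $n$ points, this space contains a non-zero function that vanishes on $Z$.
So $\varrho_\ell(Z)\le e^{o(m)}\varrho$, which gives the lower bound in~\eqref{eq:P}.

Finally, let $y\in\R^{X_n}$ with $|y|_\infty\le1$.
By~\eqref{eq:interp}, $y$ has an interpolant $g\in\Hs_\ell$ with $\|g\|_\Omega\le e^{o(m)}$ and $\|g\|_\ell\le e^{o(m)}\varrho\,\ell^m\sqrt{m!}\le m^m$.
The posterior mean for these data differs from $g$ on $\Omega$ by at most $P_\ell(X_n)\|g\|_\ell\le e^{o(m)}$.
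This bounds $\Lambda_\ell(X_n)$.
The inequality $y^\intercal K_\ell(X_n)^{-1}y\le\|g\|_\ell^2\le m^{2m}$ bounds the eigenvalues.
\end{proof}

\subsection{Analytic functions}

Let $r(f)=\limsup_{k\to\infty}E_k(f)^{1/k}$.
Compact subsets of $\R^d$ are polynomially convex, so the Bernstein--Walsh--Siciak theorem~\cite{Siciak} gives $r(f)<1$ whenever $f$ is real-analytic in a neighbourhood of $\Omega$.

\begin{theorem}\label{th:analytic}
Run uncertainty sampling with any lengthscales $\ell_n\in[\delta,L_n]$.
For every $f\in C(\Omega)$,
\[
\limsup_{n\to\infty}\|f-\mu_n\|_\Omega^{1/m}=r(f).
\]
\end{theorem}

\begin{proof}
Fix $0<\theta<1/2$ and write $\ell=\ell_n$.
Call a quantity \emph{negligible} if it is $O(e^{-\kappa m\log m})$ for some $\kappa=\kappa(\theta)>0$.
The Taylor polynomials of $\phi_\ell$ and $1/\phi_\ell$ of degree $\lfloor\theta m\rfloor$ have negligible errors on $\Omega$, uniformly in $\ell\ge\delta$.

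Let $p$ be a best approximation of $f$ of degree $k=\lfloor(1-2\theta)m\rfloor$, let $q$ be the above Taylor polynomial of $1/\phi_\ell$, and put $h=\phi_\ell\,qp$.
Then $\|h-p\|_\Omega$ is negligible.
Since $qp$ has degree at most $(1-\theta)m$, \eqref{eq:head} and~\eqref{eq:P} show that $P_\ell(X_n)\|h\|_\ell\le C^mN_\ell(qp)$ is negligible too.
By~\eqref{eq:split} and Theorem~\ref{th:varying},
\[
\|f-\mu_n\|_\Omega\le e^{o(m)}E_k(f)+\text{negligible}.
\]
Hence the upper limit is at most $r(f)^{1-2\theta}$.

Conversely, write $\mu_n=\phi_\ell u$.
Then $\|u\|_\Omega\le e^{o(m)}\|f\|_\Omega$, and $N_\ell(u)\le C^m\|f\|_\Omega$ by~\eqref{eq:interp} and the minimality of the norm of $\mu_n$.
By~\eqref{eq:tail}, the terms of $u$ of degree greater than $(1+\theta)m$ have a negligible sum on $\Omega$.
Multiplying the other terms by the Taylor polynomial of $\phi_\ell$, we obtain
\[
E_{\lfloor(1+2\theta)m\rfloor}(f)\le\|f-\mu_n\|_\Omega+\text{negligible}.
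\]
Every large integer is a value of $m(n)$ and $E_k(f)$ is non-increasing, so the upper limit is at least $r(f)^{1+2\theta}$.
Let $\theta\to0$.
\end{proof}

\subsection{The unit ball of $\Hs_\ell$}

We now use the likelihood.
The lower bound on $\ell_n$ below follows the comparison method of~\cite{Karvonen2023,PK}.
In place of the univariate determinant bounds used in~\cite{PK} we use the Cauchy--Binet expansion, familiar from flat limits of kernel matrices~\cite{BarthelmeUsevich}.
The estimator need not converge to $\ell$: Theorem~\ref{th:varying} shows that the points are nearly optimal for $\Hs_\ell$ whichever lengthscales produced them.

\begin{theorem}\label{th:ML}
Run uncertainty sampling with $\ell_n$ an ML estimator over $[\delta,L_n]$.
If $\ell\in[\delta,L_n]$ for all large $n$, then
\[
\sup_{\|f\|_\ell\le1}\|f-\mu_n\|_\Omega\le e^{o(m)}P_\ell^*(n).
\]
\end{theorem}

\begin{proof}
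Let $\|f\|_\ell\le1$.
From $\mathcal L(\ell_n\mid X_n)\le\mathcal L(\ell\mid X_n)$ we get
\begin{equation}\label{eq:MLineq}
\|\mu_n\|_{\ell_n}^2+\log\det K_{\ell_n}(X_n)\le1+\log\det K_\ell(X_n).
\end{equation}
We have $\det K_\ell(X_n)\le1$, so the eigenvalue bound in Theorem~\ref{th:varying} gives $\|\mu_n\|_{\ell_n}^2\le1+2nm\log m$.

For any $\beta>0$, the Cauchy--Binet formula gives
\[
\det K_\beta(X_n)=\prod_{i=1}^n\phi_\beta(x_i)^2\sum_{\mathcal A}\beta^{-2\deg\mathcal A}\,\frac{\big(\det(x_i^\alpha)_{i\le n,\,\alpha\in\mathcal A}\big)^2}{\prod_{\alpha\in\mathcal A}\alpha!},
\]
where $\mathcal A$ ranges over sets of $n$ multi-indices and $\deg\mathcal A=\sum_{\alpha\in\mathcal A}|\alpha|$.
At most $n/2$ multi-indices have degree less than $\lfloor(n/2)^{1/d}\rfloor$, so $\deg\mathcal A\ge nm/C$.
Hence, for $\delta\le\beta\le\ell$,
\[
\log\det K_\beta(X_n)-\log\det K_\ell(X_n)\ge C^{-1}nm\log(\ell/\beta)-Cn .
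\]
Together with~\eqref{eq:MLineq}, this shows that $\beta=\min\{\ell,\ell_n\}$ satisfies $(\ell/\beta)^m\le C$.

By~\eqref{eq:nest}, $\|f-\mu_n\|_\beta\le(L_n/\delta)^{d/2}(1+\|\mu_n\|_{\ell_n})\le e^{o(m)}$.
As $f-\mu_n$ vanishes on $X_n$, equations~\eqref{eq:wce} and~\eqref{eq:P} give
\[
\|f-\mu_n\|_\Omega\le e^{o(m)}P_\beta(X_n)\le e^{o(m)}(\ell/\beta)^mP_\ell^*(n)\le e^{o(m)}P_\ell^*(n).
\]
All these bounds are uniform in $f$.
\end{proof}

\section{Discussion}

We have shown that Gaussian kernel interpolation has subexponential Lebesgue constants on the points that its own variance selects, in any dimension.
This remains true when the lengthscale changes at every step within $[\delta,n^{o(1)}]$.
The posterior mean therefore converges geometrically for every analytic response function, and maximum likelihood makes it adapt to the unknown Gaussian RKHS.

The results assume exact arithmetic, exact maximisation of the variance and a single lengthscale shared by all coordinates.
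They are asymptotic, and we have not tried to make $T_d$ small or to optimise the exponent $d/(d+1)$ in $\Psi$.
Our rates for finitely smooth functions use a prescribed lengthscale.
The bound $e^{o(m)}$ is too weak to give such rates for an estimated one, and estimators that tend to zero are not covered.
We also make no claim about the coverage of credible intervals.
Finally, the proof of Theorem~\ref{th:general} relies on the fact that a slight increase in frequency has a moderate cost in $\Hs_\ell$.
Spaces of polynomials of fixed degree lack this property, so the argument does not bound the Lebesgue constants of multivariate Leja points.

\begin{thebibliography}{99}\small

\bibitem{Barrault} M.~Barrault, Y.~Maday, N.~C. Nguyen and A.~T. Patera, An `empirical interpolation' method: application to efficient reduced-basis discretization of partial differential equations, \emph{C. R. Math. Acad. Sci. Paris} 339 (2004), 667--672.

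\bibitem{BarthelmeUsevich} S.~Barthelm\'e and K.~Usevich, Spectral properties of kernel matrices in the flat limit, \emph{SIAM J. Matrix Anal. Appl.} 42 (2021), 17--57.

\bibitem{Berkenkamp} F.~Berkenkamp, A.~P. Schoellig and A.~Krause, No-regret Bayesian optimization with unknown hyperparameters, \emph{J. Mach. Learn. Res.} 20 (2019).

\bibitem{BBCL} T.~Bloom, L.~Bos, J.-P. Calvi and N.~Levenberg, Polynomial interpolation and approximation in $\C^d$, \emph{Ann. Polon. Math.} 106 (2012), 53--81.

\bibitem{Bombieri} E.~Bombieri, Algebraic values of meromorphic maps, \emph{Invent. Math.} 10 (1970), 267--287.

\bibitem{Bull} A.~D. Bull, Convergence rates of efficient global optimization algorithms, \emph{J. Mach. Learn. Res.} 12 (2011), 2879--2904.

\bibitem{CombesThomas} J.-M. Combes and L.~Thomas, Asymptotic behaviour of eigenfunctions for multiparticle Schr\"odinger operators, \emph{Comm. Math. Phys.} 34 (1973), 251--270.

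\bibitem{DeMarchiSchaback} S.~De Marchi and R.~Schaback, Stability of kernel-based interpolation, \emph{Adv. Comput. Math.} 32 (2010), 155--161.

\bibitem{DSW} S.~De Marchi, R.~Schaback and H.~Wendland, Near-optimal data-independent point locations for radial basis function interpolation, \emph{Adv. Comput. Math.} 23 (2005), 317--330.

\bibitem{DPW} R.~DeVore, G.~Petrova and P.~Wojtaszczyk, Greedy algorithms for reduced bases in Banach spaces, \emph{Constr. Approx.} 37 (2013), 455--466.

\bibitem{HMNW} T.~Hangelbroek, W.~Madych, F.~Narcowich and J.~D. Ward, Cardinal interpolation with Gaussian kernels, \emph{J. Fourier Anal. Appl.} 18 (2012), 67--86.

\bibitem{Harbrecht} H.~Harbrecht, M.~Peters and R.~Schneider, On the low-rank approximation by the pivoted Cholesky decomposition, \emph{Appl. Numer. Math.} 62 (2012), 428--440.

\bibitem{Higham} N.~J. Higham, Analysis of the Cholesky decomposition of a semi-definite matrix, in \emph{Reliable Numerical Computation}, Oxford University Press, 1990, 161--185.

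\bibitem{Karvonen2023} T.~Karvonen, Asymptotic bounds for smoothness parameter estimates in Gaussian process interpolation, \emph{SIAM/ASA J. Uncertain. Quantif.} 11 (2023), 1225--1257.

\bibitem{KarvonenOates} T.~Karvonen and C.~J. Oates, Why not to use the Gaussian kernel, arXiv:2608.26974, 2026.

\bibitem{Landau} H.~J. Landau, Necessary density conditions for sampling and interpolation of certain entire functions, \emph{Acta Math.} 117 (1967), 37--52.

\bibitem{MarzoOrtega} J.~Marzo and J.~Ortega-Cerd\`a, Equidistribution of Fekete points on the sphere, \emph{Constr. Approx.} 32 (2010), 513--521.

\bibitem{Ohsawa} T.~Ohsawa, On the extension of $L^2$ holomorphic functions II, \emph{Publ. Res. Inst. Math. Sci.} 24 (1988), 265--275.

\bibitem{PaulsenRaghupathi} V.~I. Paulsen and M.~Raghupathi, \emph{An Introduction to the Theory of Reproducing Kernel Hilbert Spaces}, Cambridge University Press, 2016.

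\bibitem{PlatteDriscoll} R.~B. Platte and T.~A. Driscoll, Polynomials and potential theory for Gaussian radial basis function interpolation, \emph{SIAM J. Numer. Anal.} 43 (2005), 750--766.

\bibitem{PK} S.~Pramanick and T.~Karvonen, Lengthscale estimation for the Gaussian kernel and deterministic response functions, arXiv:2611.13930, 2026.

\bibitem{SantinHaasdonk} G.~Santin and B.~Haasdonk, Convergence rate of the data-independent $P$-greedy algorithm in kernel-based approximation, \emph{Dolomites Res. Notes Approx.} 10 (2017), 68--78.

\bibitem{Siciak} J.~Siciak, Extremal plurisubharmonic functions in $\C^N$, \emph{Ann. Polon. Math.} 39 (1981), 175--211.

\bibitem{Skoda} H.~Skoda, Sous-ensembles analytiques d'ordre fini ou infini dans $\C^n$, \emph{Bull. Soc. Math. France} 100 (1972), 353--408.

\bibitem{SHS} I.~Steinwart, D.~Hush and C.~Scovel, An explicit description of the reproducing kernel Hilbert spaces of Gaussian RBF kernels, \emph{IEEE Trans. Inform. Theory} 52 (2006), 4635--4643.

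\bibitem{TaylorTotik} R.~Taylor and V.~Totik, Lebesgue constants for Leja points, \emph{IMA J. Numer. Anal.} 30 (2010), 462--486.

\bibitem{Wang} H.~Wang, Convergence rates of GP-UCB with estimated covariance parameters, arXiv:2612.01049, 2026.

\bibitem{Wendland} H.~Wendland, \emph{Scattered Data Approximation}, Cambridge University Press, 2005.

\bibitem{Yarotsky} D.~Yarotsky, Univariate interpolation by exponential functions and Gaussian RBFs for generic sets of nodes, \emph{J. Approx. Theory} 166 (2013), 163--175.

\end{thebibliography}

\end{document}
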